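# How many entry ages are needed in Cox regression models with age-varying coefficients?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a Cox model whose coefficients vary with attained age when subjects enter at one of $J$ fixed ages. The log baseline hazard is an arbitrary bounded function of time on study. The age ranges of consecutive cohorts overlap, there is a fixed number of bounded baseline covariates, and the coefficients lie in a Sobolev ball of integer order. The main effect of age is identifiable if and only if the gaps between entry ages are incommensurable and the follow-up reaches an explicit threshold. For follow-up beyond this threshold, we find the minimax rates for estimating and detecting the effect for every such design. The usual one-dimensional estimation rate is impossible with four or fewer entry ages and is attained for almost every choice of five or more. For the usual detection rate, the corresponding number is seven.

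*Keywords:* Cox regression model, varying coefficients, two time scales, minimax rate, signal detection, Fine–Wilf theorem, Diophantine approximation

## 1. Introduction

Varying coefficients enter the Cox model in two ways. They may depend on time on study $t$ (Murphy and Sen [16]) or on an index variable $U(t)$ (Fan et al. [6], Chen et al. [3]). Honda and Härdle [10] treated both models by spline partial likelihood, and Honda and Yabe [11] went on to high-dimensional selection. For the index model, [10] assumes that $U(t)$ has a density bounded away from zero on a fixed interval at every $t$. As in Huang et al. [12], the information norm is then equivalent to the $L_2$ norm. This gives the rate $n^{-2/5}$ for a fixed number of twice continuously differentiable coefficients.

A natural time-dependent index is attained age $U(t)=A+t$, where $A$ is the age at entry. Suppose that subjects are recruited at $J$ prescribed ages. If $J=1$, we obtain the time-varying model, and the baseline hazard absorbs the main effect of age. An index with a density requires a continuum of entry ages. We ask what lies between the two models: how many entry ages are needed to recover the main effect of age at the usual rate?

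We answer this under the assumptions of section 2. These include overlapping age ranges, finitely many bounded baseline covariates and Sobolev smoothness of integer order. We first find the shortest follow-up that identifies the effect. For any longer follow-up, we determine the minimax rates of estimation and detection in terms of the arithmetic of the gaps between entry ages.

With two derivatives, the best estimation rate over all designs is $n^{-1/3}$ for $J=3$, $(\log n/n)^{2/5}$ for $J=4$, and $n^{-2/5}$ for $J\ge5$. Deciding whether age belongs in the model, at the usual rate $n^{-4/9}$, requires $J\ge7$. The numbers five and seven suffice for almost every choice of gaps, although the norm equivalence fails for every finite design.

Hazard models with two time scales were studied by Efron [5] and Hiabu et al. [8]. Periodic non-identifiability on commensurable grids is known in age-period-cohort analysis (Holford [9]). Our identifiability result reduces to the periodicity theorem of Fine and Wilf [7]. It uses the subtractive algorithm developed for words with several periods by Castelli et al. [2] and Tijdeman and Zamboni [21].

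The closest earlier work on rates is Johnstone and Raimondo [14]. They showed that Diophantine approximation governs periodic boxcar deconvolution in white noise, and our loss at $J=3$ is the analogue of theirs. Several boxcar channels were considered by De Canditiis and Pensky [4] and Pensky and Sapatinas [17]. Our detection arguments follow Ingster [13] and Laurent et al. [15]. To our knowledge, the reduction of the censored, nonperiodic problem to a periodic one for all follow-up lengths beyond the threshold is new. So are the resulting rates and the critical numbers five and seven.

Section 2 gives the model and the estimators, section 3 the theorems, and section 4 some examples. The theorems are proved in section 5 from three propositions and a lemma, whose proofs are in section 6.

Throughout, $c$ and $C$ denote positive constants that may change between occurrences. They may depend on the design and on the quantities in the assumptions, but not on $n$ or the parameter. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for an $L_2$ norm and $\mathsf E_n$ for the sample mean.

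## 2. Assumptions and estimators

Let $T$ and $T^c$ be the failure and censoring times, and let $X=(1,X_2,\dots,X_p)^\top$ with $p\ge1$ fixed. We observe $n$ independent copies of $(Y,\delta,A,X)$, where $Y=\min(T,T^c,\tau)$ and $\delta=\mathbf I\{T\le\min(T^c,\tau)\}$. Put $N(t)=\delta\mathbf I(Y\le t)$ and $Z(t)=\mathbf I(Y\ge t)$. The hazard is

$$\lambda(t\mid A,X)=\lambda_0(t)\exp\{g(A+t)^\top X\},\qquad g=(g_1,\dots,g_p)^\top. \tag{1}$$

Thus $g_1$ is the main effect of age. The law of $(A,X,T^c)$ is fixed, and only the support of $A$ needs to be known.

**Assumption D:** $A$ takes the values $0=a_1<\dots<a_J$, where $J\ge2$. The gaps $\Delta_j=a_{j+1}-a_j$ are smaller than $\tau$.

The windows $[a_i,a_i+\tau]$ therefore overlap and cover $\mathcal U=[0,a_J+\tau]$.

**Assumption X:** $X$ is bounded, and $\mathsf E\{\mathbf I(A=a_i)XX^\top\}$ is positive definite for each $i$.

**Assumption M:** $T$ and $T^c$ are independent given $(A,X)$. Moreover, $\mathsf P(T^c\ge\tau\mid A,X)\ge c$, and $\mathsf P(s\le T^c<t)\le C(t-s)$ for $0\le s<t\le\tau$.

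**Assumption G:** For a given integer $\alpha\ge1$ and $L>0$, the parameter $(g,\lambda_0)$ belongs to the set $\Theta$ defined by $\max_j\|g_j\|_{H^\alpha(\mathcal U)}\le L$ and $\sup|\log\lambda_0|\le L$. Here $\|h\|_{H^\alpha}^2=\sum_{l=0}^{\alpha}\|h^{(l)}\|^2$, and $\lambda_0$ need only be measurable.

A constant in $g_1$ can be moved into $\lambda_0$, so we use the seminorm $\|h\|_*=\min_{x\in\mathbb R}\|h-x\|_{L_2(\mathcal U)}$.

We call the gaps *incommensurable* if they are not all integer multiples of one number. In that case we form a sequence of lists, starting with list $0$, which is $(\Delta_1,\dots,\Delta_{J-1})$. Let $\mu_l$ be the smallest entry of list $l$. To obtain list $l+1$, keep one copy of $\mu_l$, subtract $\mu_l$ from all other entries, and discard zeros. Define

$$\tau^*=\sup_{l\ge0}\,(\mu_0+\dots+\mu_{l-1}+2\mu_l). \tag{2}$$

All lists generate the same noncyclic additive group, so each has at least two entries. The sum of the entries therefore falls by at least $\mu_l$ at step $l$. Hence $\mu_l\downarrow0$ and $\tau^*\le a_J$.

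**Assumption F:** The gaps are incommensurable and $\tau>\tau^*$.

Put $P=\Delta_1$, $m=J-2$ and $\theta=(\Delta_2/P,\dots,\Delta_{J-1}/P)\in\mathbb R^m$. Let $\sigma_k$ be the Euclidean distance from $k\theta$ to $\mathbb Z^m$. Incommensurability means that $\sigma_k>0$ for all $k\ge1$. For $\nu=1,2$ define

$$S_\nu(K)=\Big(\sum_{k=1}^K\sigma_k^{-2\nu}\Big)^{1/\nu},\qquad K_{n\nu}=\min\{K\ge1:K^{2\alpha}S_\nu(K)\ge n\},\qquad \varepsilon_{n\nu}=K_{n\nu}^{-\alpha}. \tag{3}$$

We have $S_\nu(K)\ge cK^{1/\nu}$ and $K_{n\nu}\to\infty$.

The estimator is constructed in three steps.

*Step 1.* We use a histogram sieve, in the spirit of [16]. Divide $(0,\tau]$ into $\lceil\sqrt n\rceil$ equal bins $I_b=(s_b,s_b+w]$, and set

$$F_{ib}=w^{-1}\mathsf E_n[\mathbf I(A=a_i)X\{N(s_b+w)-N(s_b)\}],\qquad \hat G_{ib}(\gamma)=\mathsf E_n[\mathbf I(A=a_i)Z(s_b)e^{\gamma^\top X}].$$

For $t\in I_b$, let $\hat\gamma_i(t)$ maximize $\gamma^\top F_{ib}-\hat G_{ib}(\gamma)$ over $|\gamma|\le R$. It estimates

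$$\gamma_i(t)=g(a_i+t)+e_1\log\bar\lambda_b,$$

where $e_1=(1,0,\dots,0)^\top$ and $\bar\lambda_b$ is the average of $\lambda_0$ on $I_b$. We choose $R$ so that $|\gamma_i(t)|\le R-1$ throughout $\Theta$.

The baseline cancels in $\hat D=(\hat\gamma_{i+1,1}-\hat\gamma_{i,1})_{i<J}$. This vector estimates $Dg_1$, where

$$Dh=\big(h(a_{i+1}+\cdot)-h(a_i+\cdot)\big)_{i<J}\in L_2[0,\tau]^{J-1}.$$

*Step 2.* Fix a $C^\infty$ function $\chi$ supported in $(0,2P)\subset\mathcal U$ with $\sum_{l\in\mathbb Z}\chi(u+lP)=1$. Decompose $h\in L_2(\mathcal U)$ by

$$h^{\rm per}(u)=\sum_{l\in\mathbb Z}(\chi h)(u+lP),\qquad h^{\rm rem}=h-h^{\rm per}.$$

Let $c_k(h)\in\mathbb R^2$ be the Fourier coefficients of $h^{\rm per}$ on $\varphi_k(u)=(\cos(2\pi ku/P),\sin(2\pi ku/P))^\top$. Proposition 2 below provides a bounded linear operator $\mathcal T$, determined by the design, such that

$$\mathcal TDh=\big(h^{\rm rem},(\sigma_kc_k(h))_{k\ge1}\big)\in L_2(\mathcal U)\times\ell_2. \tag{4}$$

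Define $\hat g^{\rm rem}$ and $\hat c_k$ by $\mathcal T\hat D=(\hat g^{\rm rem},(\sigma_k\hat c_k)_{k\ge1})$.

*Step 3.* Let $\Pi_K$ be the $L_2(\mathcal U)$ projection on the splines of order $\alpha+1$ with $K$ equal knot intervals. Put

$$\hat g_1=\Pi_K\hat g^{\rm rem}+\sum_{k\le K}\hat c_k^\top\varphi_k. \tag{5}$$

For $j\ge2$, let $\hat g_j$ be the projection by $\Pi_{K'}$ of $u\mapsto\hat\gamma_{i(u),j}(u-a_{i(u)})$. Here $K'=\lceil n^{1/(2\alpha+1)}\rceil$ and $i(u)=\max\{i:a_i\le u\}$.

## 3. Main theorems

Theorem 1 concerns identifiability, and Theorems 2 and 3 give the minimax rates. Theorem 4 evaluates these rates, and Theorem 5 considers the smoothness condition of [10]. Assumptions D, X, M and G are in force throughout.

We call $g_1$ identifiable if any two parameters in $\Theta$ that give the same law satisfy $\|g_1-g_1'\|_*=0$.

**Theorem 1.** *The function $g_1$ is identifiable if and only if the gaps are incommensurable and $\tau\ge\tau^*$.*

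**Theorem 2.** *Under Assumption F, for all large $n$,*

$$c\,\varepsilon_{n1}^2\le\inf_{\check g}\sup_\Theta\mathsf E\|\check g-g_1\|_*^2\le C\varepsilon_{n1}^2,$$

*where the infimum is over all estimators. The upper bound is attained by (5) with $K=K_{n1}-1$. For $j\ge2$, and without Assumption F, $\sup_\Theta\mathsf E\|\hat g_j-g_j\|^2\le Cn^{-2\alpha/(2\alpha+1)}$.*

Next consider testing $\|g_1\|_*=0$ against $\|g_1\|_*\ge\rho$ within $\Theta$. Let $\mathcal R_n(\rho)$ be the infimum, over all tests, of the sum of the two worst-case error probabilities.

**Theorem 3.** *Under Assumption F, for each $\epsilon\in(0,1)$ there are $c_\epsilon,C_\epsilon>0$ such that, for all large $n$,*

$$\mathcal R_n(C_\epsilon\varepsilon_{n2})\le\epsilon\qquad\text{and}\qquad\mathcal R_n(c_\epsilon\varepsilon_{n2})\ge1-\epsilon.$$

The vector $\theta$ is *badly approximable* if $\sigma_k\ge ck^{-1/m}$ for all $k$. Define benchmark rates by the following table.

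| $J$ | estimation, $\varepsilon^*_{n1}$ | detection, $\varepsilon^*_{n2}$ |
|---|---|---|
| 3 | $n^{-\alpha/(2\alpha+2)}$ | $n^{-\alpha/(2\alpha+2)}$ |
| 4 | $(\log n/n)^{\alpha/(2\alpha+1)}$ | $n^{-\alpha/(2\alpha+1)}$ |
| 5 | $n^{-\alpha/(2\alpha+1)}$ | $n^{-3\alpha/(6\alpha+2)}$ |
| 6 | $n^{-\alpha/(2\alpha+1)}$ | $(\sqrt{\log n}/n)^{2\alpha/(4\alpha+1)}$ |
| $\ge7$ | $n^{-\alpha/(2\alpha+1)}$ | $n^{-2\alpha/(4\alpha+1)}$ |

**Theorem 4.** *Let $J\ge3$ and $\nu\in\{1,2\}$. The following hold for all large $n$.*

(i) *For all incommensurable gaps, $\varepsilon_{n\nu}\ge c\,\varepsilon^*_{n\nu}$.*

(ii) *If $\theta$ is badly approximable, then $\varepsilon_{n\nu}\le C\varepsilon^*_{n\nu}$.*

(iii) *For Lebesgue almost every $\theta$, $\varepsilon_{n\nu}\le C\varepsilon^*_{n\nu}(\log n)^C$. The logarithmic factor can be dropped if $J\ge2\nu+3$.*

The lower bounds in Theorems 2 and 3 do not use $\tau>\tau^*$. Hence no design with $J\le4$ attains the usual estimation rate, and none with $J\le6$ attains the usual detection rate.

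**Remark 1.** The function $h=\cos(2\pi k\cdot/P)$ has $\|h\|_*\ge c$ and $\|Dh\|\le C\sigma_k$, and $\inf_k\sigma_k=0$ by Dirichlet's theorem. The analogue of Lemma 6 of [10] is thus false for every finite design. The usual rates need only the weaker property that $\sigma_k^{-2\nu}$ is bounded on average. The critical dimensions come from $\int_{|x|\le1}|x|^{-2\nu}dx$, which is finite exactly when $m>2\nu$. For $\nu=1$, this is also the criterion for transience of the simple random walk on $\mathbb Z^m$.

In [10] the derivatives are bounded in the supremum norm. Let $\Theta_\infty$ be the subset of $\Theta$ on which $g_1\in C^\alpha(\mathcal U)$ and $\max_{l\le\alpha}\sup|g_1^{(l)}|\le L$. Five entry ages are still needed on this smaller class.

**Theorem 5.** *For incommensurable gaps and all large $n$,*

$$\inf_{\check g}\sup_{\Theta_\infty}\mathsf E\|\check g-g_1\|_*^2\ge\begin{cases}c\,n^{-\alpha/(\alpha+1)},&J=3,\\ c\,n^{-2\alpha/(2\alpha+1)}(\log n)^{(2\alpha-1)/(2\alpha+1)},&J=4.\end{cases}$$

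**Remark 2.** We do not determine the rate at $\tau=\tau^*$, or the exact power of the logarithm on $\Theta_\infty$ when $J=4$. Our estimator uses $\alpha$ and $L$. We do not know whether the spline partial likelihood estimator of [10] attains the same rates.

## 4. Examples

Equally spaced entry ages never identify $g_1$, however many there are. Neither do two entry ages.

With three entry ages, the algorithm in (2) is Euclid's, and $\tau^*=\Delta_1+\Delta_2$ for incommensurable gaps. For gaps $1$ and $\sqrt2$, the follow-up must therefore be at least $1+\sqrt2$. Any longer follow-up gives the rate $n^{-1/3}$ when $\alpha=2$.

For general $J\ge3$, take $\Delta_j=2^{(j-1)/(J-1)}P$ and $\tau>a_J$. Then $1,\theta_1,\dots,\theta_m$ is a basis of a real number field, so $\theta$ is badly approximable by Perron's theorem [19, Chapter II]. These designs attain every entry of the table.

Exact irrationality is not needed at a given sample size. If $\tau\ge P+\max_j\Delta_j$, Proposition 2 holds for arbitrary gaps, with a constant unaffected by their arithmetic. The risk bound (9) below then holds whenever $\sigma_1,\dots,\sigma_K>0$. Rounding a badly approximable $\theta$ by at most $cK^{-1-1/m}$, with $c$ small, changes these $K$ numbers by at most a factor of two.

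## 5. Proofs of Theorems 1–5

We state the auxiliary results first. Proposition 1 says that the error in Step 1 is no larger than white noise, in the sense of second moments.

**Proposition 1.** *Uniformly over $\Theta$, for each $i$ and every nonrandom $\phi\in L_2[0,\tau]^p$,*

$$\mathsf E\Big\{\int_0^\tau\phi^\top(\hat\gamma_i-\gamma_i)\,dt\Big\}^2\le C\|\phi\|^2/n.$$

Proposition 2 replaces the norm equivalence of [10].

**Proposition 2.** *Suppose that Assumption F holds, or that $\tau\ge P+\max_j\Delta_j$. Then*

$$\|h^{\rm rem}\|^2+\sum_{k\ge1}\sigma_k^2|c_k(h)|^2\le C\|Dh\|^2,\qquad h\in L_2(\mathcal U).$$

*Consequently, a bounded operator $\mathcal T$ satisfying (4) exists.*

For $f=(f_1,\dots,f_J)$, write $|f|_2^2=\sum_i\int_0^\tau f_i^2\,dt$ and $|f|_\infty=\max_i\sup|f_i|$. Let $\mathsf P_f$ be the law of one observation when the hazard in cohort $i$ is $e^{f_i(t)}$. Put $L_f=d\mathsf P_f/d\mathsf P_0$ and $M(t)=N(t)-\int_0^tZ\,ds$. In integrals, $f$ is evaluated at the subject's cohort.

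**Proposition 3.** *Suppose that $|f|_\infty,|f'|_\infty\le1$.*

(i) *$\mathrm{KL}(\mathsf P_f,\mathsf P_{f'})\le C|f-f'|_2^2$.*

(ii) *$L_f-1=\int f\,dM+R_f$, where $\mathsf E_0(\int f\,dM)^2\le|f|_2^2$ and $\mathsf E_0R_f^2\le C|f|_\infty^2|f|_2^2$.*

The next lemma is of a classical type. Let $\Phi(K)$ be $K^{2\nu/m}$, $K\log K$ or $K$, according as $m<2\nu$, $m=2\nu$ or $m>2\nu$.

**Lemma 1.** *For large $K$, $S_\nu(K)^\nu\ge c\Phi(K)$ for every $\theta\notin\mathbb Q^m$. The reverse inequality, with another constant, holds for badly approximable $\theta$. It holds for almost every $\theta$ up to a factor $(\log K)^C$, which is unnecessary if $m>2\nu$.*

**Proof of Theorem 1.** By Assumptions X and M, the law of the data determines $g_2,\dots,g_p$ and, almost everywhere, the functions $\log\lambda_0(t)+g_1(a_i+t)$. Hence it determines $Dg_1$. Conversely, if $Dh=0$, the parameters $(g_1,\lambda_0)=(\eta h,e^{-\eta h})$ and $(0,1)$ give the same law. Both lie in $\Theta$ for small $\eta$ when $h\in H^\alpha$. So identifiability fails exactly when $Dh=0$ for some nonconstant $h\in H^\alpha(\mathcal U)$.

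The equation $Dh=0$ says that $h(a_i+t)=f(t)$ for all $i$ and some $f$ on $[0,\tau]$. Since the windows overlap, these equations define a function $h$ as smooth as $f$ exactly when $f$ has every period $\Delta_j$ on $[0,\tau]$. If the gaps are commensurable, a cosine is a nonconstant solution.

Suppose that they are incommensurable. We use the following observation. A function on $[0,s]$ with period $\mu$ has period $\Delta\ge\mu$ if and only if its restriction to $[0,s-\mu]$ has period $\Delta-\mu$. Indeed, $f(t+\Delta)=f(t+\Delta-\mu)$ for $0\le t\le s-\Delta$.

Let $\tau\ge\tau^*$ and put $\tau_l=\tau-\mu_0-\dots-\mu_{l-1}$, so that $\tau_l\ge2\mu_l$. By induction, $f$ has all periods in list $l$ on $[0,\tau_l]$. Since $\mu_l\le\tau_{l+1}$, its ranges on $[0,\tau_l]$, $[0,\tau_{l+1}]$ and $[0,\mu_l]$ coincide. Thus $f([0,\tau])=f([0,\mu_l])$ for every $l$. As $f$ is continuous and $\mu_l\to0$, it is constant.

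Let $\tau<\tau^*$. Choose $\tau'\in(\tau,\tau^*)$ different from all the sums in (2), and define $\tau'_l$ in the same way as $\tau_l$. Let $l$ be the first index with $\tau'_l<2\mu_l$. Then $\tau'_l>\mu_l$, and $\tau'_{j+1}>\mu_j$ for $j<l$. A smooth bump supported in $(\tau'_l-\mu_l,\mu_l)$ has all periods in list $l$ on $[0,\tau'_l]$.

For $j=l-1,\dots,0$, extend the bump from $[0,\tau'_{j+1}]$ to $[0,\tau'_j]$ with period $\mu_j$. Each extension is smooth because $\tau'_{j+1}>\mu_j$, and it has all periods in list $j$ by the observation. The final function has period $\mu_0<\tau$, so it is nonconstant on $[0,\tau]$. ∎

We record two consequences of the definitions. First, $g_1^{\rm per}$ and $g_1^{\rm rem}$ have bounded $H^\alpha$ norms. Spline approximation [20] and Parseval's identity give

$$\|g_1^{\rm rem}-\Pi_Kg_1^{\rm rem}\|^2+\sum_{k>K}|c_k(g_1)|^2\le CK^{-2\alpha}. \tag{6}$$

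Second, let $v$ consist of the $K+\alpha$ coordinates of $\Pi_Kg_1^{\rm rem}$ in an orthonormal basis, followed by $c_1(g_1),\dots,c_K(g_1)$. Let $\hat v$ be its estimate from Step 2. Applying Proposition 1 to $\mathcal T^*\phi$ gives

$$\mathsf E(\hat v-v)(\hat v-v)^\top\preceq C\Gamma/n. \tag{7}$$

Here $\Gamma$ is diagonal, with $K+\alpha$ ones followed by two copies of each $\sigma_k^{-2}$, $k\le K$.

All lower bounds use the following submodel. For $h=\sum_{k\le K}x_k\cos(2\pi k\cdot/P)$, take $g=(h,0,\dots,0)^\top$ and $\lambda_0=e^{-h}$. The resulting law is $\mathsf P_f$ with $f_i(t)=h(a_i+t)-h(t)$. Since $|e^{2\pi\sqrt{-1}\,ka_i/P}-1|\le C\sigma_k$, we have

$$|f|_2^2\le C\sum_kx_k^2\sigma_k^2,\qquad|f|_\infty\le C\sum_k|x_k|\sigma_k. \tag{8}$$

Suppose that $\sum x_k^2\le\eta K^{-2\alpha}$. Then $\|h\|_{H^\alpha}+\sup|h|\le C\sqrt\eta$. For small $\eta$, the parameter therefore lies in $\Theta$ and $|f|_\infty\le1$. We write $h_\xi$ for the choice $x_k=\xi_kb_k$ with $\xi\in\{-1,1\}^K$.

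**Proof of Theorem 2.** By (6) and the trace of (7),

$$\mathsf E\|\hat g_1-g_1\|_*^2\le C\{K^{-2\alpha}+S_1(K)/n\}. \tag{9}$$

For $K=K_{n1}-1$, we have $S_1(K)/n<K^{-2\alpha}\le C\varepsilon_{n1}^2$. For $j\ge2$, Proposition 1 similarly gives the bound $C(K'^{-2\alpha}+K'/n)$.

For the lower bound, take $K=K_{n1}$ and $b_k^2=\eta K^{-2\alpha}\sigma_k^{-2}/S_1(K)$. Then $\sum b_k^2=\eta K^{-2\alpha}$ and $nb_k^2\sigma_k^2\le\eta$. By (8) and Proposition 3(i), changing one sign changes the law of the sample by a Kullback–Leibler divergence of at most $C\eta$.

Let $\check x_k$ be the $k$th cosine coefficient of an estimator $\check g$ on $[0,P]$, truncated to $[-b_k,b_k]$. Bessel's inequality gives

$$\|\check g-h_\xi\|_*^2\ge\frac P2\sum_k(\check x_k-\xi_kb_k)^2.$$

For small $\eta$, the two-point bound in each coordinate (Assouad's argument [22]) yields

$$2^{-K}\sum_\xi\mathsf E_\xi\sum_k(\check x_k-\xi_kb_k)^2\ge c\sum_kb_k^2. \tag{10}$$

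This proves the lower bound. ∎

**Proof of Theorem 3.** Take $K=K_{n2}-1$ and $\kappa=K^{-\alpha}$. Compute $\hat v'$ and $\hat v''$ from the two halves of the sample, and put $Q=\hat v'^\top\hat v''$. We have $(\operatorname{tr}\Gamma^2)^{1/2}\le CS_2(K)\le Cn\kappa^2$. Independence and (7) give

$$\mathsf E(Q-|v|^2)^2\le Cv^\top\Gamma v/n+C\operatorname{tr}\Gamma^2/n^2\le C(|v|^2\kappa^2+\kappa^4).$$

Under the null hypothesis, $v=0$. In general, (6) gives $|v|\ge c\|g_1\|_*-C\kappa$. Reject when $Q>B^2\kappa^2$, where $B\ge1$. By Chebyshev's inequality, the error probability is at most $C/B^2$ both when $v=0$ and when $|v|\ge2B\kappa$. Taking $B$ large proves the first assertion.

For the second, take $K=K_{n2}$ and $b_k^2=\eta K^{-2\alpha}\sigma_k^{-4}/S_2(K)^2$. Then

$$\|h_\xi\|_*^2\ge c\eta K^{-2\alpha},\qquad\sum_kb_k^4\sigma_k^4\le\eta^2/n^2.$$

Let $f_\xi$ correspond to $h_\xi$. By (8) and the Cauchy–Schwarz inequality,

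$$|f_\xi|_2^2\le C\eta K^{1/2}/n,\qquad|f_\xi|_\infty^2\le C\eta K^{3/2}/n.$$

Since $(K-1)^{2\alpha}S_2(K-1)<n$ and $\alpha\ge1$, we have $K^{5/2}\le Cn$. Proposition 3(ii) therefore gives

$$\mathsf E_0L_{f_\xi}L_{f_{\xi'}}\le1+\xi^\top\Omega\xi'+C\eta^{3/2}/n.$$

Here $\Omega$ is the matrix of the bilinear form $\mathsf E_0(\int f_\xi\,dM\int f_{\xi'}\,dM)$. By (8), $0\preceq\Omega\preceq C\operatorname{diag}(b_k^2\sigma_k^2)$, so $n^2\operatorname{tr}\Omega^2\le C\eta^2$.

Let $\xi$ and $\xi'$ be independent and uniform. Using $\cosh x\le e^{x^2/2}$ twice, we may replace them by standard normal vectors in an upper bound for $\mathsf Ee^{n\xi^\top\Omega\xi'}$. For small $\eta$, the second moment of the mixture likelihood ratio is thus

$$\mathsf E_{\xi,\xi'}(\mathsf E_0L_{f_\xi}L_{f_{\xi'}})^n\le e^{C\eta^{3/2}}\det(I-n^2\Omega^2)^{-1/2}\le e^{C\eta^{3/2}+C\eta^2}.$$

The total variation distance between the mixture and $\mathsf P_0^n$ is then at most $\epsilon$, provided that $\eta$ is small enough. ∎

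**Proof of Theorem 4.** Insert Lemma 1 into (3). The equation $K^{2\alpha}\Phi(K)^{1/\nu}=n$ gives the entries of the table, and $m>2\nu$ is the same as $J\ge2\nu+3$. ∎

**Proof of Theorem 5.** For $J=3$, take $K=\lceil n^{1/(2\alpha+2)}\rceil$. Dirichlet's theorem gives $k\le K$ with $\sigma_k\le1/K$. Use this frequency alone, with $b_k^2=\eta K^{-2\alpha}$. For small $\eta$ both signs give points of $\Theta_\infty$, and $nb_k^2\sigma_k^2\le\eta$. Thus (10) applies.

For $J=4$, take

$$K=\lceil(n/\log^2n)^{1/(2\alpha+1)}\rceil,\qquad b_k^2=\frac{\eta K^{-2\alpha}\sigma_k^{-2}}{S_1(K)\log K}.$$

Lemma 1 gives $nb_k^2\sigma_k^2\le C\eta$, so (10) holds with $\sum b_k^2=\eta K^{-2\alpha}/\log K$.

Apply Hoeffding's inequality on a grid of $O(K)$ points, together with Bernstein's inequality $\sup|h_\xi'|\le(2\pi K/P)\sup|h_\xi|$. This shows that $\sup|h_\xi|\le C\sqrt\eta K^{-\alpha}$ for all but a fraction $1/K$ of the sign vectors. For small $\eta$, these sign vectors give points of $\Theta_\infty$, again by Bernstein's inequality. The others contribute at most $4K^{-1}\sum b_k^2$ to (10). The risk on $\Theta_\infty$ is therefore at least $cK^{-2\alpha}/\log K$, as claimed. ∎

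## 6. Technical proofs

**Proof of Proposition 1.** Fix $i$ and omit it from $F_{ib}$ and $\hat G_{ib}$. Put $G_b=\mathsf E\hat G_b$. The hazards are uniformly bounded, so $\mathsf P(Y\ge\tau\mid A,X)\ge c$. On $|\gamma|\le R$, the Hessian of $G_b$ is therefore at least $cI$, and its third derivatives are bounded.

Let $\gamma_b^*=g(a_i+s_b)+e_1\log\bar\lambda_b$ and $\omega_b=\int_{I_b}|g'(a_i+t)|\,dt$. Then

$$\sup_{t\in I_b}|\gamma_i(t)-\gamma_b^*|\le\omega_b\le C,\qquad w\sum_b\omega_b^2\le Cw^2\le C/n. \tag{11}$$

Since $\mathsf P(s_b\le Y<t)\le Cw$ for $t\in I_b$,

$$\mathsf EF_b=\frac1w\int_{I_b}\mathsf E\{\mathbf I(A=a_i)Z(t)Xe^{g(a_i+t)^\top X}\}\lambda_0(t)\,dt=\nabla G_b(\gamma_b^*)+O(w+\omega_b).$$

Put $\zeta_b=F_b-\mathsf EF_b$ and $d_b=\sup_{|\gamma|\le R}|\nabla\hat G_b(\gamma)-\nabla G_b(\gamma)|$. A subject fails in $I_b$ with probability at most $Cw$, so $\mathsf E|\zeta_b|^4\le C(nw)^{-2}\le C/n$. Expanding $e^{\gamma^\top X}$ in monomials and applying Minkowski's inequality gives $\mathsf Ed_b^4\le C/n^2$.

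Let $\hat\gamma$ be the maximizer in bin $b$, and put $z_b=|\zeta_b|+d_b+w+\omega_b$. Optimality gives $(\hat\gamma-\gamma_b^*)^\top\{F_b-\nabla\hat G_b(\hat\gamma)\}\ge0$. Strong convexity of $G_b$ then yields $|\hat\gamma-\gamma_b^*|\le Cz_b$.

If $|\hat\gamma|<R$, then $F_b=\nabla\hat G_b(\hat\gamma)$. A Taylor expansion, with $H_b=\nabla^2G_b(\gamma_b^*)$, gives

$$|\hat\gamma-\gamma_b^*-H_b^{-1}\zeta_b|\le C(d_b+w+\omega_b+z_b^2). \tag{12}$$

If $|\hat\gamma|=R$, then $z_b\ge c$, and (12) holds because its left side is at most $Cz_b$.

By (11) and (12), $\hat\gamma_i-\gamma_i$ equals the step function with values $H_b^{-1}\zeta_b$ plus a remainder whose expected squared $L_2$ norm is at most $C/n$. The Cauchy–Schwarz inequality handles the remainder.

With $\phi_b=\int_{I_b}\phi\,dt$, the other term contributes $\sum_b\phi_b^\top H_b^{-1}\zeta_b$. This is a centered mean of independent variables, and each subject fails in at most one bin. Its variance is at most $C(nw)^{-1}\sum_b|\phi_b|^2\le C\|\phi\|^2/n$. ∎

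**Proof of Proposition 2.** Call a shift $s>0$ *controlled on an interval* $I\subset\mathcal U$ if

$$\int_{\{u:\,u,\,u+s\in I\}}\{h(u+s)-h(u)\}^2du\le C\|Dh\|^2\qquad\text{for all }h\in L_2(\mathcal U).$$

The main task is to show that $P$ is controlled on $\mathcal U$.

Summing components of $Dh$ gives $\|h(a_i+\cdot)-h\|_{L_2[0,\tau]}\le C\|Dh\|$. Hence a shift controlled on $[0,\tau]$ is controlled on every window. Each gap is controlled on $[0,\tau]$, because

$$h(t+\Delta_j)-h(t)=\{h(t+\Delta_j)-h(a_j+t+\Delta_j)\}+\{h(a_{j+1}+t)-h(t)\}.$$

Every subinterval of $\mathcal U$ of length at most $\tau-\max_j\Delta_j$ lies in one window. A shift of at most this size that is controlled on $[0,\tau]$ is therefore controlled on $\mathcal U$. If $\tau\ge P+\max_j\Delta_j$, this already applies to $P$.

Now suppose that Assumption F holds, and define $\tau_l$ as in the proof of Theorem 1. We claim that all entries of list $l$ are controlled on $[0,\tau_l]$. This follows by induction. If $\Delta$ is in list $l$ and $t+\Delta-\mu_l\le\tau_{l+1}$, the path

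$$t\ \to\ t+\Delta\ \to\ t+\Delta-\mu_l$$

stays in $[0,\tau_l]$ and uses only controlled shifts.

Choose $l$ so large that $s=\mu_l\le\min(\tau-\tau^*,\tau-\max_j\Delta_j)$. Then $s$ is controlled on $[0,\tau_l]$. Suppose that it is controlled on $[0,\tau_{j+1}]$ for some $j<l$. By (2), $\tau_{j+1}-\mu_j=\tau_j-2\mu_j\ge s$. So, for $t+s\in(\tau_{j+1},\tau_j]$, the path

$$t\ \to\ t-\mu_j\ \to\ t-\mu_j+s\ \to\ t+s$$

stays in $[0,\tau_j]$, and its middle step lies in $[0,\tau_{j+1}]$. Thus $s$ is controlled on $[0,\tau_j]$. By backward induction it is controlled on $[0,\tau]$, and hence on $\mathcal U$.

If $u$ and $u+P$ lie in $\mathcal U$, write $u=t+qs$ with $t\in[0,s)$ and $q$ an integer. We have $t+P\le\tau$. The path $u\to t\to t+P\to u+P$ uses a bounded number of shifts by $s$ in $\mathcal U$ and one shift by $P$ in $[0,\tau]$. So $P$ is controlled on $\mathcal U$, and so are its multiples.

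It follows from

$$h^{\rm rem}(u)=\sum_l\chi(u+lP)\{h(u)-h(u+lP)\}$$

that $\|h^{\rm rem}\|\le C\|Dh\|$. Since $D$ is bounded, also $\|Dh^{\rm per}\|\le C\|Dh\|$. Finally, $\tau>P$, and Parseval's identity gives

$$\|Dh^{\rm per}\|^2\ge\sum_j\int_0^P\{h^{\rm per}(u+\Delta_j)-h^{\rm per}(u)\}^2du\ge c\sum_k\sigma_k^2|c_k(h)|^2.$$

This proves the inequality. Thus (4) defines a bounded operator on the range of $D$. Extend it by continuity, and by zero on the orthogonal complement. ∎

**Proof of Proposition 3.** The counting process likelihood [1] gives

$$\log L_f=\int f\,dN-\int Z(e^f-1)\,dt=\int f\,dM-\int Z(e^f-1-f)\,dt.$$

Hence $\mathrm{KL}(\mathsf P_f,\mathsf P_{f'})=\mathsf E_f\int Ze^f\{e^{f'-f}-1-(f'-f)\}\,dt$, which proves (i).

The martingale isometry gives $\mathsf E_0(\int f\,dM)^2\le|f|_2^2$. The last integral in the display is at most $C|f|_2^2\le C|f|_\infty|f|_2$. It follows that $\mathsf E_0(\log L_f)^2\le C|f|_2^2$. Also $|\log L_f|\le C|f|_\infty$, so $|L_f-1-\log L_f|\le C|f|_\infty|\log L_f|$. These bounds prove (ii). ∎

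**Proof of Lemma 1.** Let $W(s)=\#\{1\le k\le K:\sigma_k\le s\}$. Then

$$S_\nu(K)^\nu=2\nu\int_0^\infty s^{-2\nu-1}W(s)\,ds. \tag{13}$$

For $s\le1$, divide the torus $\mathbb R^m/\mathbb Z^m$ into at most $Cs^{-m}$ cubes of diameter at most $s$. One cube contains $k\theta$ for at least $cKs^m$ of the indices $0\le k\le K$. Subtracting the smallest such index from the others gives $W(s)\ge cKs^m-1$. Thus (13) is at least

$$cK\int_{CK^{-1/m}}^1s^{m-2\nu-1}ds\ge c\Phi(K).$$

For the upper bounds, put $s_0=\min_{k\le K}\sigma_k$, which is less than one for large $K$. The points $k\theta$, $0\le k\le K$, are $s_0$-separated on the torus. Hence $W(s)=0$ for $s<s_0$, and $W(s)\le C(s/s_0)^m$ otherwise. Therefore

$$S_\nu(K)^\nu\le CK+Cs_0^{-m}\int_{s_0}^1s^{m-2\nu-1}ds.$$

For badly approximable $\theta$, we have $s_0\ge cK^{-1/m}$, which gives $C\Phi(K)$. For almost every $\theta$, the Borel–Cantelli lemma gives $s_0\ge c(K\log^2K)^{-1/m}$. This gives the bound with a logarithmic factor.

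To remove that factor, we use Schmidt's discrepancy theorem [18]. For almost every $\theta$, the number of $k\le K$ with $k\theta$ modulo one in an axis-parallel box differs from $K$ times its volume by $O((\log K)^{m+2})$, uniformly over boxes. Thus $W(s)\le CKs^m+C(\log K)^{m+2}$. If $m>2\nu$, (13) is at most $CK+C(\log K)^{m+2}s_0^{-2\nu}=O(K)$. ∎
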